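# Critical Inertia for a Projected Forward-Backward Algorithm with Linesearch When the Constraint Set Contains an Unconstrained Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inertial projected forward-backward algorithm of Suantai, Kankam and Cholamjiak for minimizing a sum $f+g$ of convex functions over a closed convex set. We assume that $f$ is Fréchet differentiable and that the set contains an unconstrained minimizer. The known convergence theorem needs summable inertial parameters $\theta_k$. Let $\delta\in(0,1/2)$ be the linesearch tolerance and let $\tau=1-4/(3+\sqrt{9-16\delta})$. We prove weak convergence whenever $0\le\theta_k\le\tau+\gamma/\sqrt k+\varepsilon_k$, where $\gamma=\gamma(\delta)>0$ and $(\varepsilon_k)$ is square-summable. For this we need either uniform continuity of $\nabla f$ on bounded sets or the Attouch–Brezis qualification, and an example shows that they cannot both be omitted. Conversely, let $\tau<\theta_k\le\bar\theta<1$, and let $\theta_k\ge\tau+\Gamma/\sqrt k$ eventually, for a suitable $\Gamma=\Gamma(\delta,\bar\theta)$. Then the iterates are unbounded for some solvable smooth convex problem. This determines the largest admissible constant inertia, and the order by which it may be exceeded.

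**Keywords:** convex minimization; forward-backward algorithm; linesearch; critical inertia; weak convergence

## 1. Introduction

Throughout, $H$ denotes a real Hilbert space. Let $f:H\to\mathbb R$ be convex and differentiable, let $g:H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and let $\Omega\subset H$ be closed and convex. We are concerned with the problem

$$\min_{u\in\Omega}F(u),\qquad F=f+g.\tag{1}$$

When $\Omega=H$, the forward-backward method [1] iterates the mapping

$$J(w,\alpha)=\operatorname{prox}_{\alpha g}(w-\alpha\nabla f(w)).$$

Bello Cruz and Nghia [2] chose $\alpha$ by a linesearch that needs no Lipschitz constant, and Salzo [3] extended their analysis. Both works impose a uniform continuity condition on $\nabla f$. Suantai, Kankam and Cholamjiak [4] combined this linesearch with a projection and an inertial term.

**Algorithm 1** ([4, Algorithm 5]). Fix $\sigma>0$, $\phi\in(0,1)$, $\delta\in(0,\frac12)$, $\theta_k\ge0$ and $u^0,u^1\in H$. For $k\ge1$, compute

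$$w^k=u^k+\theta_k(u^k-u^{k-1}),\qquad v^k=J(w^k,\alpha_k),\qquad u^{k+1}=P_\Omega(v^k),$$

where $\alpha_k$ is the largest $\alpha\in\{\sigma,\sigma\phi,\sigma\phi^2,\dots\}$ for which

$$\alpha\|\nabla f(J(w^k,\alpha))-\nabla f(w^k)\|\le\delta\|J(w^k,\alpha)-w^k\|.\tag{2}$$

Theorem 1 of [4] asserts weak convergence if $\sum\theta_k<\infty$ and $\nabla f$ is uniformly continuous and bounded on bounded sets. Its proof treats a solution of (1) as a minimizer of $F$ on all of $H$. We make this an explicit assumption, since convergence to a solution can fail without it (Example 1).

Non-summable inertia has been studied for the following abstract scheme.

**Algorithm 2** ([5–7]). Let $u^{k+1}=T_k(u^k+\theta_k(u^k-u^{k-1}))$, where, for some $c>0$,

$$\|T_kw-x\|^2\le\|w-x\|^2-c\|w-T_kw\|^2$$

for all $w$ and all common fixed points $x$.

The argument of Alvarez and Attouch [5], as developed in [6, Theorem 2.5] and [7, Theorem 6], gives weak convergence under a demiclosedness condition. It requires $(\theta_k)$ to be nondecreasing, with a limit $\theta<1$ such that $\theta(1+\theta)<c(1-\theta)^2$. For Algorithm 1 with $\Omega=H$ one can take $c=1-2\delta$, and the condition becomes $\theta<\tau$, where

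$$\tau=1-\frac4{3+\sqrt{9-16\delta}}\in\Big(0,\frac13\Big),\qquad 3\tau-1+2\delta(1-\tau)^2=0.\tag{3}$$

With a projection, the usual composition rule replaces $c$ by $c/(1+c)$, which lowers the bound. The parameters $\theta_k\to1$ of Nesterov's method also give convergent iterates [8,9], but those results use a Lipschitz gradient, a fixed stepsize and no additional projection.

We leave Algorithm 1 unchanged and prove the following, assuming that $\Omega$ contains a minimizer of $F$.

- Summability can be replaced by square-summability of $(\theta_k-\tau-\gamma/\sqrt k)^+$, for a constant $\gamma(\delta)>0$ (Theorem 1). Thus the projection does not lower the bound, monotonicity is unnecessary, and $\tau$ may be attained and even exceeded.
- Uniform continuity of $\nabla f$ can be replaced by Fréchet differentiability together with a standard constraint qualification (Theorem 1). Fréchet differentiability alone is not enough (Example 2).
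- The number $\tau$ and the order $k^{-1/2}$ are optimal, even for $g=0$, $\Omega=H$ and $f\in C^\infty$ (Theorem 2).

Our counterexamples use unit vectors with Gaussian inner products, which Bauschke and Tung [10,11] employed to disprove strong convergence.

Section 2 collects the tools, and Section 3 proves convergence. Section 4 examines the parameters and hypotheses through examples, and Section 5 concludes.

## 2. Preliminaries

We write $r^+=\max\{r,0\}$ and $r^-=(-r)^+$. The gradient of a Fréchet differentiable convex function on $H$ is continuous. The projection $P_\Omega$ is nonexpansive, and

$$\|P_\Omega v-x\|^2\le\|v-x\|^2-\|v-P_\Omega v\|^2\qquad(x\in\Omega).\tag{4}$$

These facts can be found in [12]. The first lemma is essentially in [2]. We include a proof because $w^k$ may lie outside $\operatorname{dom}g$.

**Lemma 1.** *Let $f$ be Fréchet differentiable.*

(i) *If $0<\alpha\le\alpha'$, then $\|w-J(w,\alpha)\|\le\|w-J(w,\alpha')\|\le\frac{\alpha'}{\alpha}\|w-J(w,\alpha)\|$.*

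(ii) *The linesearch (2) terminates.*

(iii) *For every $x\in\operatorname{dom}g$,*

$$S_k(x):=\langle w^k-v^k,v^k-x\rangle+\delta\|w^k-v^k\|^2\ \ge\ \alpha_k\big(F(v^k)-F(x)\big).\tag{5}$$

**Proof.** We have $J(w,\alpha)=\operatorname{prox}_{\alpha\tilde g}(w)$ with $\tilde g=g+\langle\nabla f(w),\cdot\rangle$. Let $r=\|w-J(w,\alpha)\|$ and $r'=\|w-J(w,\alpha')\|$. Monotonicity of $\partial\tilde g$ and the Cauchy–Schwarz inequality give $(r-r')(r/\alpha-r'/\alpha')\le0$, which proves (i).

As $\alpha\downarrow0$, $J(w,\alpha)$ converges to the projection $\bar w$ of $w$ onto $\overline{\operatorname{dom}g}$ [12, Theorem 23.47]. If $\bar w\ne w$, the left side of (2) tends to zero and the right side has a positive limit. If $\bar w=w$ and $J(w,\sigma)\ne w$, divide (2) by $\alpha$. The left side then tends to zero, while the right side stays away from zero by (i). If $J(w,\sigma)=w$, the first trial is accepted. This proves (ii).

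For (iii), omit $k$ and put $a=w-v$. Convexity gives

$$g(x)\ge g(v)+\langle a/\alpha-\nabla f(w),x-v\rangle,\qquad f(x)\ge f(v)+\langle\nabla f(v),a\rangle+\langle\nabla f(w),x-w\rangle.$$

Add these inequalities and use (2). ∎

**Lemma 2** ([12]). *Suppose that nonnegative sequences satisfy $A_{k+1}\le(1+r_k)A_k+e_k-D_k$, with $\sum r_k<\infty$ and $\sum e_k<\infty$. Then $(A_k)$ converges and $\sum D_k<\infty$. Moreover, $A_j\le\prod_k(1+r_k)\,\big(A_m+\sum_{k\ge m}e_k\big)$ for $j\ge m$.*

**Lemma 3** (Opial; see [12]). *Let $S\subset H$ be nonempty. If $\|u^k-x\|$ converges for each $x\in S$, and every weak sequential cluster point of $(u^k)$ lies in $S$, then $(u^k)$ converges weakly to a point of $S$.*

**Lemma 4** (Robinson–Ursescu; see [13]). *Let $\mathcal M$ be a set-valued mapping between Banach spaces with closed convex graph and absorbing range, and let $0\in\mathcal M(x)$. Then the image of the unit ball centered at $x$ is a neighborhood of $0$.*

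## 3. Results

We use the following conditions.

- **(A1)** $f:H\to\mathbb R$ is convex and Fréchet differentiable, $g$ is proper, lower semicontinuous and convex, $\Omega$ is closed and convex, and $S_*:=\Omega\cap\operatorname{argmin}_HF\neq\emptyset$.
- **(A2)** $\nabla f$ is uniformly continuous on bounded sets.
- **(A3)** $\bigcup_{\lambda>0}\lambda(\Omega-\operatorname{dom}g)$ is a closed linear subspace.

Under (A1), $S_*$ is the solution set of (1). Condition (A3) is the Attouch–Brezis qualification [12]. It holds, for instance, if $g$ is finite-valued or if $\Omega=H$.

Define positive constants, depending only on $\delta$, by

$$c=1-2\delta,\quad B=(1-c)\tau^2+c\tau,\quad \kappa=\frac{c\tau}4,\quad K=\frac{512}{c\tau}\Big(\frac1{1-\tau}+\frac4B\Big),\quad\gamma=\frac1{\sqrt{8K}}.$$

By (3), we also have $B=c-\tau-c\tau$.

**Theorem 1.** *Assume (A1) and at least one of (A2) and (A3). Suppose that $\theta_k\ge0$ and*

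$$\sum_{k=1}^\infty\Big[\Big(\theta_k-\tau-\frac{\gamma}{\sqrt k}\Big)^+\Big]^2<\infty.\tag{6}$$

*Then the sequence $(u^k)$ of Algorithm 1 converges weakly to a point of $S_*$, and $\|u^{k+1}-u^k\|\to0$. Under (A2), we also have $F(v^k)\to\min F$.*

For the proof, put

$$d^k=u^k-u^{k-1},\qquad a^k=w^k-v^k,\qquad q^k=v^k-u^{k+1},\qquad y^k=v^k-u^k-d^k.$$

Then

$$a^k=-(1-\theta_k)d^k-y^k,\qquad d^{k+1}=d^k+y^k-q^k,\qquad v^k-v^{k-1}=d^k+y^k-q^{k-1}.\tag{7}$$

We first establish an energy inequality. The use of positive parts goes back to [5].

**Lemma 5.** *Assume (A1). Let $(\beta_k)$ be nonincreasing with limit $0$, and suppose that $\varepsilon_k:=(\theta_k-\tau-\beta_k)^+\to0$. For $x\in\Omega$, set*

$$E_k(x)=(1-\tau)\|u^k-x\|^2+2(\tau+8\beta_k)\langle u^k-x,d^k\rangle^++B\|d^k\|^2.$$

*Then, from an index independent of $x$ onward,*

$$E_{k+1}(x)\le(1+K\varepsilon_k^2)E_k(x)+K\beta_k\|d^k\|^2+KS_k(x)^--\kappa\big(\|y^k\|^2+\|q^k\|^2+S_k(x)^+\big).\tag{8}$$

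**Proof.** Take $k\ge2$ so large that $\theta_k\le\frac12$, $8\varepsilon_k\le\tau$ and $160\beta_k\le c\tau$. Omit the index $k$, and mark the index $k+1$ by a prime. Put

$$h=\|u-x\|^2,\qquad p=2\langle u-x,d\rangle,\qquad s=\|d\|,\qquad z=v-u=d+y,\qquad S=S_k(x).$$

Since $u\in\Omega$, we have $\|d'\|\le\|z\|$. Moreover, $\|w-x\|^2=\|v-x\|^2+2S+c\|a\|^2$ and $p'=h'-h+\|d'\|^2$. Hence (4) gives

$$h'-h\le T-\|q\|^2-2S,\qquad p'\le T+\|z\|^2+2S^-,\tag{9}$$

where, since $a=\theta d-z$,

$$T=\theta p+\theta^2s^2-c\|a\|^2=\theta p+(1-c)\theta^2s^2-c\|z\|^2+2c\theta\langle z,d\rangle.$$

Define

$$T_0=\tau p^++(1-c)\tau^2s^2-c\|z\|^2+2c\tau\langle z,d\rangle^+,\qquad W=p^++s^2+\|y\|^2.$$

We claim that

$$T\le T_0+X,\qquad X:=4\beta W+16\varepsilon\|y\|(\sqrt h+2s)+S^-.\tag{10}$$

If $\theta\le\tau$, then $T\le T_0$. If $\theta>\tau$, we use $\theta+\tau\le1$ and $2\langle z,d\rangle^+\le3s^2+\|y\|^2$ to get

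$$T-T_0\le4(\beta+\varepsilon)W-\tau p^-.$$

Expanding $S$ by means of (7), we find

$$\tfrac{1-\theta}2p+(1-\theta)\big(1-\delta(1-\theta)\big)s^2+(1-\delta)\|y\|^2=-S-\langle y,u-x\rangle-\big(2-\theta-2\delta(1-\theta)\big)\langle y,d\rangle.$$

The three coefficients on the left are at least $\frac14$. Therefore

$$W\le2p^-+4S^-+4\|y\|(\sqrt h+2s).$$

Applying this to the term $4\varepsilon W$ proves (10), because $8\varepsilon\le\tau$.

Since $T_0+\|z\|^2\ge0$, (9) and (10) give $(p')^+\le T_0+\|z\|^2+X+2S^-$. We also have $2\langle z,d\rangle^+\le\|z\|^2+s^2-\frac12\|y\|^2$, so the two expressions for $B$ yield

$$T_0+(\tau+B)\|z\|^2\le\tau p^++Bs^2-\tfrac{c\tau}2\|y\|^2.$$

It follows that

$$(1-\tau)h'+\tau(p')^++B\|d'\|^2\le(1-\tau)h+\tau p^++Bs^2-\tfrac{c\tau}2\|y\|^2+X+2S^--(1-\tau)(\|q\|^2+2S^+).$$

By (9) and the first expression for $T$,

$$8\beta'(p')^+\le4\beta p^++\beta(24s^2+16\|y\|^2+16S^-).$$

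Adding the last two inequalities, we obtain

$$E'\le E+28\beta s^2+4S^--\tfrac{3c\tau}8\|y\|^2+16\varepsilon\|y\|(\sqrt h+2s)-(1-\tau)(\|q\|^2+2S^+).$$

Finally, the Young and Cauchy–Schwarz inequalities give

$$16\varepsilon\|y\|(\sqrt h+2s)\le\tfrac{c\tau}8\|y\|^2+\tfrac{512}{c\tau}\varepsilon^2(\sqrt h+2s)^2\le\tfrac{c\tau}8\|y\|^2+K\varepsilon^2E.$$

This proves (8). ∎

**Proof of Theorem 1.** Fix $u_*\in S_*$. Subtracting an affine function from $f$ and adding it to $g$ does not affect the algorithm, and neither does adding a constant to $g$. Since $-\nabla f(u_*)\in\partial g(u_*)$, we may assume that

$$f\ge0,\qquad g\ge0,\qquad f(u_*)=g(u_*)=0.$$

We consider only large $k$, so that $\theta_k\le\frac12$. Put

$$G_k=F(v^k),\qquad D_k=\|y^k\|^2+\|q^k\|^2+S_k(u_*).$$

By (5), $0\le\alpha_kG_k\le S_k(u_*)\le D_k$. Taking $x=v^{k-1}$ in (5) and using (7), we get

$$\alpha_kG_{k-1}\ge\langle(1-\theta_k)d^k+y^k,\,d^k+y^k-q^{k-1}\rangle-\delta\|(1-\theta_k)d^k+y^k\|^2.$$

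The coefficient of $\|d^k\|^2$ on the right is at least $\frac14$. By Young's inequality, there is an absolute constant $C_0$ such that

$$\|d^k\|^2\le5\alpha_kG_{k-1}+C_0(D_k+D_{k-1}).\tag{11}$$

*Step 1: a growth bound.* By (6), $\sum_{j\le k}[(\theta_j-\tau)^+]^2\le2\gamma^2\log k+O(1)$. Lemma 5 with $\beta_k=0$ therefore gives $E_k(u_*)=O(k^{2K\gamma^2})=O(k^{1/4})$. Hence $\|d^k\|=O(k^{1/8})$.

*Step 2: a bound over four consecutive iterations.* We show that, for all large $k$,

$$\|d^k\|^2\le k^{-1}+k^{1/4}(D_{k-3}+D_{k-2}+D_{k-1}+D_k).\tag{12}$$

Suppose that (12) fails for infinitely many $k$, and let $k\to\infty$ along these indices. With $s=\|d^k\|$, we have $s>k^{-1/2}$ and $D_j<k^{-1/4}s^2$ for $k-3\le j\le k$. For these $j$, (7) gives

$$d^j=d^k+o(s),\qquad a^j=-(1-\theta_j)d^k+o(s).$$

For $k-3\le j<k$, it also gives $v^{j+1}-v^j=d^k+o(s)$, and (11) gives

$$(1-o(1))s^2\le5\alpha_{j+1}G_j\le5\frac{\alpha_{j+1}}{\alpha_j}k^{-1/4}s^2.$$

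Thus $\alpha_j\le6k^{-1/4}\alpha_{j+1}$. With $i=k-3$, we conclude that

$$\alpha_i\le\alpha_{i+1},\qquad\alpha_i\le216\sigma k^{-3/4}=o(s).$$

Put $P=\alpha_i\nabla f(w^i)$ and $P'=\alpha_i\nabla f(v^i)$. Monotonicity of $\partial g$ gives $\langle a^i-P,v^i-u_*\rangle\ge0$. For any $z\in H$, convexity and $f(v^i)\ge0$ give $\alpha_if(z)\ge\langle P',a^i\rangle+\langle P,z-w^i\rangle$. Adding these inequalities, we obtain

$$S_i(u_*)+\alpha_if(z)\ge\langle P,z-u_*\rangle+\big[\delta\|a^i\|^2+\langle P'-P,a^i\rangle\big].\tag{13}$$

The bracket is nonnegative by (2). Fix $\rho>0$ such that $f\le1$ on the closed ball of radius $\rho$ about $u_*$. Taking the supremum over this ball in (13) and using Step 1, we get

$$\rho\|P\|\le k^{-1/4}s^2+\alpha_i=o(s).$$

Hence $\|P'\|=O(s)$ by (2). Now (13) with $z=u_*$ gives $\langle P',a^i\rangle\le-\delta\|a^i\|^2+o(s^2)$. Consequently,

$$D_{i+1}\ge\alpha_{i+1}G_{i+1}\ge\alpha_if(v^{i+1})\ge\langle P',v^{i+1}-v^i\rangle\ge\delta(1-\theta_i)s^2-o(s^2).$$

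This contradicts $D_{i+1}=o(s^2)$, so (12) holds.

*Step 3: boundedness.* From now on, use Lemma 5 with $\beta_k=\gamma/\sqrt k$, so that $\sum\varepsilon_k^2<\infty$. Put

$$A_k=E_k(u_*)+\tfrac\kappa8(3D_{k-1}+2D_{k-2}+D_{k-3}).$$

Once $K\gamma k^{-1/4}\le\kappa/8$, inequalities (8) and (12) give

$$A_{k+1}\le(1+K\varepsilon_k^2)A_k+K\gamma k^{-3/2}-\tfrac\kappa2D_k.$$

By Lemma 2 and (12), the sequences $(u^k)$, $(v^k)$ and $(w^k)$ are bounded, and

$$\sum D_k<\infty,\qquad\sum\beta_k\|d^k\|^2<\infty.\tag{14}$$

Applying (8) again, we see that $E_k(x)$ converges for every $x\in S_*$. It now suffices to prove that

$$d^k\to0,\qquad\operatorname{dist}(u^k,\{F\le\eta\})\to0\quad\text{for every }\eta>0.\tag{15}$$

Indeed, $\|u^k-x\|$ then converges for each $x\in S_*$. Every weak cluster point lies in $S_*$, because $\Omega$ and the sublevel sets of $F$ are weakly closed. Thus Lemma 3 applies.

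As in [2], we shall use the last rejected trial. Let $\hat v^k=J(w^k,\alpha_k/\phi)$ if $\alpha_k<\sigma$, and let $\hat v^k=w^k$ otherwise. Lemma 1 and boundedness give

$$\|\hat v^k-w^k\|\le\frac{\|a^k\|}\phi,\qquad\frac{\|a^k\|}{\alpha_k}\le\frac{\|a^k\|}\sigma+\frac{\|\nabla f(\hat v^k)-\nabla f(w^k)\|}{\delta\phi},\qquad G_k=O\Big(\frac{\|a^k\|}{\alpha_k}\Big).\tag{16}$$

*Step 4: proof of (15) under (A2).* A uniformly continuous mapping on a ball is bounded, so $\|a^k\|/\alpha_k$ is bounded by (16). Suppose that $\|d^k\|$ stays away from zero along a subsequence. By (7) and (14), so does $\|a^{k-1}\|$, and hence so does $\alpha_{k-1}$. Then $G_{k-1}\le D_{k-1}/\alpha_{k-1}\to0$ along this subsequence, contradicting (11).

Thus $d^k\to0$ and $a^k\to0$. By (A2) and (16), $G_k\to0$. Since $q^k\to0$, (15) follows.

*Step 5: proof of (15) under (A3).* We first replace $v^m$ by a nearby feasible point. Let $V$ be the subspace in (A3). Define $\mathcal M:H\times\mathbb R\rightrightarrows V$ by $\mathcal M(z,r)=\Omega-z$ if $F(z)\le r$, and $\mathcal M(z,r)=\emptyset$ otherwise. By Lemma 4 at $(u_*,0)$, there is $\rho>0$ such that every vector of $V$ with norm at most $\rho$ has the form $p-z$, where

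$$p\in\Omega,\qquad\|z-u_*\|\le1,\qquad F(z)\le1.$$

Note that $q^m\in V$, and put $t_m=\|q^m\|/(\rho+\|q^m\|)$. If $q^m\ne0$, write $\rho q^m/\|q^m\|=p-z$ as above and set

$$x^m=(1-t_m)v^m+t_mz=(1-t_m)u^{m+1}+t_mp.$$

If $q^m=0$, set $x^m=v^m$. Then $x^m\in\Omega$, $F(x^m)\le G_m+t_m$, $t_m\to0$ and $\|x^m-v^m\|\to0$.

We claim that there is a null sequence $(\Delta_m)$ with the following property for large $m$. If $\eta\ge t_m$, $n\ge m$, $G_m\le2\eta$, and $G_k\ge\eta$ for $m<k\le n$, then

$$\|u^j-v^m\|\le\Delta_m\qquad(m<j\le n+1).\tag{17}$$

For $n=m$, it is enough that $\Delta_m\ge\|q^m\|$. Let $n>m$. Then $G_m\le2G_{m+1}$, so (11) gives

$$\|d^{m+1}\|^2\le(10+C_0)(D_m+D_{m+1}).$$

Thus $E_{m+1}(x^m)$ is bounded by a null sequence independent of $\eta$ and $n$. For $m<k\le n$, (5) gives $S_k(x^m)\ge\alpha_k(G_k-3\eta)\ge-2D_k$. Iterating (8), we find, for $m<j\le n+1$,

$$E_j(x^m)\le\prod_k(1+K\varepsilon_k^2)\Big(E_{m+1}(x^m)+K\sum_{k>m}\big(\beta_k\|d^k\|^2+2D_k\big)\Big).$$

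In view of (14), this proves (17).

Suppose that $\liminf G_k>0$, possibly $+\infty$. For large $N$, take $\eta=\inf_{k\ge N}G_k$ and choose $m\ge N$ with $G_m\le2\eta$. By (17), all $u^j$ with $j>m$ lie within $\Delta_m$ of $v^m$. Hence $(u^k)$ is a Cauchy sequence, and $w^k$, $v^k$ and $\hat v^k$ converge strongly to its limit. Continuity of $\nabla f$ and (16) give $G_k\to0$, a contradiction. Therefore $\liminf G_k=0$.

Fix $\eta>0$. For large $j$, let $m=m(j)$ be the last index below $j$ with $G_m\le\eta$. Then $m(j)\to\infty$, and (17) gives $\operatorname{dist}(u^j,\{F\le\eta\})\le\Delta_{m(j)}\to0$. If $m\le j-2$, (17) also gives $\|d^j\|\le2\Delta_m$. If $m=j-1$, (11) gives $\|d^j\|^2\le5\sigma\eta+o(1)$. Since $\eta$ is arbitrary, (15) follows. ∎

## 4. Examples and Effects of the Parameters

We now test the assumptions of Theorem 1 by exact constructions, beginning with the effect of $\theta_k$.

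**Theorem 2.** *Let $\delta\in(0,\frac12)$ and $\bar\theta\in(\tau,1)$. There is $\Gamma=\Gamma(\delta,\bar\theta)$ with the following property. Suppose that $\tau<\theta_k\le\bar\theta$ for all $k$, and that $\theta_k\ge\tau+\Gamma/\sqrt k$ for all large $k$. Then, for any $\sigma>0$ and $\phi\in(0,1)$, there are a convex $C^\infty$ function $f$ on $H=\ell^2$ and starting points $u^0,u^1$ such that:*

(i) *$f$ attains its minimum at $0$, and $\nabla f$ is Lipschitz continuous on bounded sets;*

(ii) *Algorithm 1 with $g=0$ and $\Omega=H$ satisfies $\|u^k\|\to\infty$.*

*If $\inf_k\theta_k>\tau$, a suitable finite-dimensional space can be used in place of $\ell^2$.*

We shall prescribe the iterates first and construct $f$ afterward.

**Definition 1.** Let $w,v\in H$ and $a=w-v$. A pair $(\nu,\omega)\in H\times\mathbb R$ is a *cut of radius $\rho>0$* for $(w,v)$ if

$$\|\nu-a\|<\delta\|a\|,\qquad\langle a,v\rangle<\omega<\langle a,w-\nu\rangle,\tag{18}$$

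$$\omega>\rho\|a\|,\qquad\langle\nu,v\rangle>\rho\|\nu\|.\tag{19}$$

The cut *spares* a point $y$ if $\langle a,y\rangle<\omega$ and $\langle\nu,y\rangle<\langle\nu,v\rangle$. In particular, it spares every point of norm at most $\rho$.

**Lemma 6.** *Let $(u^k)$ be a sequence in $H$, let $\theta_k>0$, and put $w^k=u^k+\theta_k(u^k-u^{k-1})$ and $v^k=u^{k+1}$. Arrange the positive integers in a sequence, and let $Z_k$ consist of the points $w^j,v^j$ with $j$ listed before $k$. Suppose that each $(w^k,v^k)$ has a cut $(\nu^k,\omega_k)$ of radius $\rho_k$ that spares $Z_k$, where $\rho_k\to\infty$. The following exception is allowed: if $k-1,k+1,k$ are listed in this order, then $\langle\nu^k,y\rangle=\langle\nu^k,v^k\rangle$ may hold for $y\in\{v^{k-1},w^{k+1}\}$.*

*Then Algorithm 1, with $g=0$ and $\Omega=H$, generates $(u^k)$ for some convex $C^\infty$ function $f$ satisfying Theorem 2(i).*

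**Proof.** Let $\chi_\eta$ be the convolution of $|\cdot|$ with an even smooth probability density supported in $[-\eta,\eta]$. The function

$$M_\eta(r,r')=\tfrac12\big(r+r'+\chi_\eta(r-r')\big)$$

is smooth, convex and nondecreasing in each variable. It is at least $\max\{r,r'\}$, with equality when $|r-r'|\ge\eta$.

Start with $\psi=0$ and treat the indices in the listed order. At each stage, $\psi$ will be a nonnegative smooth convex function of finitely many continuous linear functionals. For each index $j$ already treated, $\psi$ will equal an affine function $L_j$ near $w^j$ and an affine function $L_j'$ near $v^j$, with $L_j<0$ on $Z_j$.

Let $k$ be the next index, and omit it from $w,v,a,\nu,\omega$. We need a continuous affine function $A$ with $A(v)>\psi(v)$, and with $A<\psi$ at the two exceptional points if the exception occurs. Without the exception, a constant suffices.

In the exceptional case, $\psi=L_{k+1}$ near $w^{k+1}$, whereas $L_{k+1}(v^{k-1})<0\le\psi(v^{k-1})$. So $\psi$ is not affine on the segment $[v^{k-1},w^{k+1}]$. The point $v$ is in the relative interior of this segment, and hence $\psi(v)$ lies strictly below the chord. Lower the chord slightly and extend it to $H$ to obtain $A$.

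For $\alpha=\sigma\phi^m$, put

$$L_k(y)=\frac{\langle a,y\rangle-\omega}\alpha,\qquad L_k'(y)=\frac{\langle\nu,y-v\rangle}\alpha+A(y).$$

By (18), $\langle a,w\rangle-\omega>\langle\nu,a\rangle>0$. Since $Z_k$ is finite, we can fix $m$ so large that:

- $L_k(w)>\max\{L_k'(w),\psi(w)\}$ and $L_k'(v)>\psi(v)>L_k(v)$;
- $L_k,L_k'<\psi$ on $Z_k$, and $L_k,L_k'\le-1$ on the ball $\|y\|\le\rho_k$;
- the following two inequalities hold:

$$\|\nu-a+\alpha\nabla A\|\le\delta\|a\|,\qquad\alpha A(v)<(\phi^{-1}-1)(1-\delta)\|a\|^2.\tag{20}$$

Replace $\psi$ by $M_\eta(M_\eta(\psi,L_k),L_k')$. For small $\eta\in(0,1)$, the new function equals $L_k$ near $w$ and $L_k'$ near $v$. It is unchanged near $Z_k$ and on the ball of radius $\rho_k$. This completes the induction.

Since $\rho_k\to\infty$, the construction becomes stationary on every ball. Its limit $f$ is smooth and convex, with $f\ge0=f(0)$. On each ball, $f$ agrees with a smooth function of finitely many linear functionals, so $\nabla f$ is Lipschitz continuous there.

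It remains to check the linesearch at $w$. We have $\nabla f(w)=a/\alpha$, so the stepsize $\alpha$ produces $v$, and it passes (2) by (20). A larger trial $\hat\alpha\ge\alpha/\phi$ produces $\hat v=v-(\hat\alpha/\alpha-1)a$. If it passed (2), then $\langle\nabla f(\hat v),a\rangle\ge(1-\delta)\|a\|^2/\alpha$, and therefore

$$A(v)=f(v)\ge f(\hat v)+\langle\nabla f(\hat v),v-\hat v\rangle\ge(\phi^{-1}-1)(1-\delta)\|a\|^2/\alpha.$$

This contradicts (20). ∎

For $t>0$, choose vectors $x_j$, $j\in\mathbb Z$, with

$$\langle x_i,x_j\rangle=\exp\big(t^2(i+j)-t(i-j)^2/2\big).\tag{21}$$

For example, take $x_j(s)=(2/\pi)^{1/4}e^{t^2j-(s-j\sqrt t)^2}$ in $L^2(\mathbb R)$. Let $Y_j$ be the set of points $x_i+\vartheta(x_i-x_{i-1})$ for which either $i>j$ and $\vartheta\in[0,1]$, or $i=j$ and $\vartheta\in[\tau,1]$.

**Lemma 7.** *There are $\Lambda>0$ and $t_0\in(0,\frac12)$, depending only on $\delta$ and $\bar\theta$, with $\tau+\Lambda t_0\le\bar\theta$, such that the following holds. If $0<t\le t_0$ and $\tau+\Lambda t\le\theta\le\bar\theta$, then the pair*

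$$\big((1+\theta)x_{j-1}-\theta x_{j-2},\ x_j\big)$$

*has a cut $(\nu,\omega)$ of radius $t^2\|x_j\|$ that spares $Y_j$. Moreover, $\nu\in\operatorname{span}\{x_{j-2},x_{j-1},x_j\}$, $\|\nu\|<\|x_j\|$ and $\langle\nu,x_j\rangle=t^2\|x_j\|^2$.*

**Proof.** Shifting the indices multiplies (21) by a constant, so we may take $j=0$. Below, $t$ is small, and all constants depend only on $\delta$ and $\bar\theta$. Put $r_i=\langle x_0,x_i\rangle$. Then $\langle a,x_i\rangle=r_i\Phi(i)$, where

$$\Phi(s)=(1+\theta)e^{-t^2-t/2-ts}-\theta e^{-2t^2-2t-2ts}-1.$$

The vector $\bar a=a-\Phi(0)x_0$ is orthogonal to $x_0$. Taylor expansion of (21) gives

$$\Phi(0)=\tfrac12(3\theta-1)t+O(t^2),\qquad\|\bar a\|^2=(1-\theta)^2t+O(t^2).\tag{22}$$

We have $\langle\bar a,x_i\rangle=-r_i\Psi_i$, where $\Psi_i=\Phi(0)-\Phi(i)$. For $s\ge-1$,

$$\Phi'(s)\le-(1-\theta)te^{-t^2-t/2-ts}.$$

Thus $(\Psi_i)_{i\ge-1}$ is increasing, with $\Psi_{-1}\le-c_0t$ and $\Psi_1\ge c_0t$ for $c_0=(1-\bar\theta)/2$. It is also uniformly bounded.

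With $c_1=\tau c_0/4$, we claim that, uniformly for $y=x_i+\vartheta(x_i-x_{i-1})\in Y_0$,

$$-O(t^3)\le\langle x_0,y\rangle\le1+O(t),\qquad\langle\bar a,y\rangle\le-c_1t\langle x_0,y\rangle+O(t^3).\tag{23}$$

There are three cases.

- If $i=0$, then $\langle x_0,y\rangle=1+O(t)$ and $\langle\bar a,y\rangle=\vartheta r_{-1}\Psi_{-1}\le-2c_1t$.
- If $1\le i\le1/(2t)$, then $r_i\le r_{i-1}\le\min\{1,2r_i\}$. Hence $0\le\langle x_0,y\rangle\le1$, and $\Psi_{i-1}\le\Psi_i$ gives $\langle\bar a,y\rangle\le-\Psi_i\langle x_0,y\rangle$.
- If $i>1/(2t)$, then $r_i\le r_{i-1}=O(e^{-1/(10t)})$, so both inner products are $O(t^3)$.

This proves (23). Now set

$$\delta'=\delta-\Lambda_1t,\qquad\nu=(1-\delta')\bar a+t^2x_0,\qquad\omega=\Phi(0)^++\Lambda_2t^2.$$

Since $\|\nu-a\|^2=\delta'^2\|\bar a\|^2+(t^2-\Phi(0))^2$, (22) gives $\|\nu-a\|<\delta\|a\|$ for a large fixed $\Lambda_1$ and small $t$. For $y\in Y_0$, (23) gives

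$$\langle\nu,y\rangle\le O(t^3)<t^2=\langle\nu,x_0\rangle,\qquad\langle a,y\rangle\le\Phi(0)^++O(t^2).$$

Fix $\Lambda_2\ge1$ so large that $Y_0$ is spared. Clearly $\omega>\Phi(0)=\langle a,x_0\rangle$. Next,

$$\langle a,w-\nu\rangle-\omega=\delta'\|\bar a\|^2-\Phi(0)^-+O(t^2)=t\min\{\delta(1-\theta)^2,Q(\theta)\}+O(t^2),$$

where $Q(\theta)=\frac12(3\theta-1)+\delta(1-\theta)^2$. By (3), $Q(\tau)=0$, and $Q'\ge\frac12$ on $[0,1]$. Thus $Q(\theta)\ge\Lambda t/2$. Choosing $\Lambda$ large and then $t_0$ small makes the last displayed expression positive, which completes (18). Finally, $\|a\|,\|\nu\|<1$ for small $t$, so (19) holds with $\rho=t^2$. ∎

**Proof of Theorem 2.** *The sequence.* Let $\lambda\in(0,1)$ be small, depending only on $\delta$, as specified below. For a large integer $N_0$, put

$$\mu=\log(4/\lambda^2),\qquad\Gamma=\Lambda\sqrt{3\mu},\qquad N_n=2^nN_0,\qquad t_n=\sqrt{\mu/N_n},\qquad R_n=4^n.$$

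We take $N_0$ so large that every $t_n$ lies in the range of Lemma 7. Choose mutually orthogonal subspaces $H_n$, $n\ge0$, where $H_n$ is spanned by vectors $x_j^n$, $-2\le j\le N_n$, satisfying (21) with $t=t_n$. Choose vectors $e^n$, $n\ge1$, of norm $R_n/\lambda$, orthogonal to one another and to all these subspaces. Let $u^0,u^1,\dots$ be the sequence

$$R_0x_0^0,\dots,R_0x_{N_0}^0,\ e^1,\ R_1x_0^1,\dots,R_1x_{N_1}^1,\ e^2,\ \dots$$

Then $\|u^k\|\to\infty$. The point $z^n=R_nx_{N_n}^n$ has norm $R_{n+1}/\lambda^2$.

Let *block $n$* consist of the indices $k\ge1$ for which $v^k=u^{k+1}$ lies in $H_n$ or equals $e^{n+1}$. In block $n$ we have $k+N_0\le2N_n+2n\le3N_n$. If $N_0$ is large, the hypotheses give $\theta_k\ge\tau+\Gamma/\sqrt{k+N_0}$ for every $k$. Hence $\theta_k\ge\tau+\Lambda t_n$ throughout block $n$.

List the blocks in increasing order, and the indices within each block in decreasing order. We verify the hypotheses of Lemma 6 with

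$$\rho_k=\lambda^2t_n^2R_n/25\qquad(k\text{ in block }n).$$

These radii tend to infinity. Fix $n$, and write $R,t,N,x_j,\theta$ for $R_n,t_n,N_n,x_j^n,\theta_k$.

*Steps within $H_n$.* If $v^k=Rx_j$ with $2\le j\le N$, take the cut of Lemma 7 and scale it to $(R\nu,R^2\omega)$. Every point of $Z_k$ either belongs to $RY_j$ or is orthogonal to $H_n$, so it is spared.

*Connecting steps.* Three steps remain, of which only the third occurs when $n=0$. Let $\nu_0,\nu_1\in H_n$ be the vectors of Lemma 7 for $j=0,1$ and the parameter $\bar\theta$. Define $b$ and $\zeta$ as follows.

| Type | $w^k$ | $v^k$ | $b$ | $\zeta$ |
|---|---|---|---|---|
| I | $(1+\theta)e^n-\theta z^{n-1}$ | $Rx_0$ | $-\theta z^{n-1}$ | $R\nu_0+\lambda^2t^2e^n$ |
| II | $(1+\theta)Rx_0-\theta e^n$ | $Rx_1$ | $-\theta e^n$ | $R\nu_1$ |
| III | $R((1+\theta)x_N-\theta x_{N-1})$ | $e^{n+1}$ | $w^k$ | $e^{n+1}$ |

In each case, put

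$$\nu=(1-\delta/2)b+\zeta,\qquad\omega=\delta\|b\|^2/4.$$

With constants depending only on $\delta$, we have

$$b\perp v,\qquad\|w-b\|+\|v\|+\|\zeta\|=O(\lambda)\|b\|,\qquad\tau R/\lambda\le\|b\|\le12R/\lambda^2.$$

It follows that

$$\|\nu-a\|=(\delta/2+O(\lambda))\|a\|,\qquad\langle a,v\rangle=O(\lambda)\|b\|^2,\qquad\langle a,w-\nu\rangle=(\delta/2+O(\lambda))\|b\|^2.$$

So (18) holds for small $\lambda$. Condition (19) holds as well, since $\|a\|,\|\nu\|\le2\|b\|$ and $\langle\nu,v\rangle=\langle\zeta,v\rangle\ge t^2R^2$.

Let $y\in Z_k$. For type III, $y$ is orthogonal to $a$ and $\nu$, so it is spared. For types I and II, we make three observations.

First, $\langle b,y\rangle\le0$. For type II, the only point of $Z_k$ not orthogonal to $e^n$ is $e^n$ itself. For type I, the component of $y$ in $H_{n-1}$ is a nonnegative multiple of some $x_j^{n-1}+\vartheta(x_j^{n-1}-x_{j-1}^{n-1})$, with $\vartheta\ge0$ and $j\le N_{n-1}$. The assertion follows because $\langle z^{n-1},x_j^{n-1}\rangle$ is positive and increasing for $j\le N_{n-1}$.

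Second, $0<\langle x_i,x_j\rangle\le2$ for $i\in\{0,1\}$ and $j\ge0$, and $|\langle e^n,y\rangle|\le\|e^n\|^2$. Hence $\langle a-b,y\rangle=O(\lambda^2)\|b\|^2$. For small $\lambda$, this gives $\langle a,y\rangle<\omega$.

Third, $\langle\nu,y\rangle\le\langle\zeta,y\rangle$. For type II, either $y\perp\zeta$ or $y\in RY_1$, so $\langle\zeta,y\rangle<\langle\zeta,v\rangle$. For type I, the same holds with $RY_0$, except at $y=e^n=v^{k-1}$ and $y=w^{k+1}$. At these two points, $\langle\nu,y\rangle=t^2R^2=\langle\nu,v\rangle$. This is the exception allowed in Lemma 6, since $k-1,k+1,k$ are listed in that order.

Lemma 6 now provides $f$.

*Finite dimension.* If $\inf\theta_k>\tau$, take $N_n=N_0$ for all $n$, with $N_0$ so large that $\tau+\Lambda\sqrt{\mu/N_0}\le\inf\theta_k$. The points $w^k,v^k$ of block $i$ have norm at most $12R_i/\lambda^2$. Hence there is a fixed $M\ge1$ such that all points of the blocks $i\le n-M$ lie within the radius used for block $n$, and are automatically spared. The remaining verification involves only $H_i$ and $e^i$ with $n-M\le i\le n+1$. We may therefore repeat the subspaces $H_i$ and the directions of $e^i$ with period $M+2$. ∎

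**Corollary 1.** *Fix $\sigma$, $\phi$ and $\delta$. Call $(\theta_k)$ admissible if Algorithm 1 converges weakly to a solution for every problem satisfying (A1) and (A2), and for all starting points.*

(i) *A constant sequence $\theta_k=\theta\ge0$ is admissible if and only if $\theta\le\tau$.*

(ii) *Let $\theta_k=\min\{\tau+Ck^{-p},\frac12\}$ with $C,p>0$. This sequence is admissible if $p>\frac12$, and is not admissible if $p<\frac12$. For $p=\frac12$, it is admissible if $C\le\gamma$, and is not admissible if $C\ge\Gamma(\delta,\frac12)$.*

**Proof.** For a constant $\theta\ge1$, take $f=g=0$, $\Omega=H=\mathbb R$ and $u^0\ne u^1$. All other cases follow from Theorems 1 and 2. ∎

**Remark 1.** The inpainting comparison in [4] uses $\delta=0.13$, for which $\tau\approx0.29$. Applying the theory of Algorithm 2 to the composed mapping gives about $0.22$, while the theorem of [4] allows no positive constant inertia.

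Next, we examine the assumptions on the problem.

**Example 1** (the condition $S_*\ne\emptyset$ cannot be replaced by solvability of (1)). In $\mathbb R^2$, take $f=0$, $g(x,y)=x^2+2y^2$ and $\Omega=\{x+y=1\}$. Then $\alpha_k=\sigma$. The point of $\Omega$ with $x/y=2(1+2\sigma)/(1+4\sigma)$ is fixed by $P_\Omega\operatorname{prox}_{\sigma g}$. If $u^0=u^1$ is this point, the iterates are constant for every $(\theta_k)$. However, the solution of (1) has $x/y=2$.

**Example 2** ((A2) and (A3) cannot both be omitted). We use the following version of Hundal's example, due to Bauschke and Tung [10]; see also [11, Fact 2.5, Proposition 3.2 and Corollary 4.3].

In a Hilbert space $X$, let $U(s)$, $s\ge0$, satisfy $\langle U(s),U(s')\rangle=e^{-(s-s')^2}$, and let $\mathbf e$ be a unit vector orthogonal to all $U(s)$. Put $\eta(s)=\exp(-2e^s)$, and let $C$ be the closed convex cone generated by the vectors $U(s)+\eta(s)\mathbf e$. Given $s_0\ge0$ and $R_0=1$, define

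$$s_k-s_{k-1}=\frac{e^{s_k}\eta(s_k)^2}{1+\eta(s_k)^2},\qquad R_k=R_{k-1}\frac{e^{-(s_k-s_{k-1})^2}}{1+\eta(s_k)^2}.$$

The cited results state that $s_k\uparrow\infty$, $R_k\downarrow R_\infty>0$, and

$$P_C(R_{k-1}U(s_{k-1}))=z^k:=R_k\big(U(s_k)+\eta(s_k)\mathbf e\big).$$

We add a smooth function that forces summable stepsizes. Put

$$\xi(s)=s+\frac{(1+\eta(s)^2)\log(1+\eta(s)^2)}{2e^s\eta(s)^2}.$$

Since $\xi(s)-s\to0$ and $\xi'(s)\to1$, we can take $s_0$ so large that $\xi$ increases on $[s_0,\infty)$. Write $\xi_k=\xi(s_k)$. The increment of $\log\langle U(\xi_k),R_jU(s_j)\rangle$ from $j-1$ to $j$ equals $2(s_j-s_{j-1})(\xi_k-\xi_j)$. This inner product is therefore largest at $j=k$, and its largest value $c_k$ tends to $R_\infty$. Thus

$$\ell_k(x)=\langle U(\xi_k)+\mathbf e/k,\,x\rangle-c_k$$

is nonpositive at $0$ and at every $R_jU(s_j)$, and is positive at $z^k$.

Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$ and $\chi'>0$ on $(0,\infty)$. Set $\psi=\sum_kM_k\,\chi\circ\ell_k$, where $M_k>0$. The gradients of the $\ell_k$ are bounded and tend weakly to zero, while $c_k\to R_\infty>0$. So the sum is locally finite, and $\psi$ is smooth and convex. Since

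$$\langle\nabla\psi(z^k),\mathbf e\rangle\ge M_k\chi'(\ell_k(z^k))/k,$$

we can choose the $M_k$ so that $\|\nabla\psi(z^k)\|\ge2^k(1+\sigma)$.

On $H=X\times\mathbb R$, let $f(x,r)=\psi(x)+r^2/2$, let $g$ be the indicator function of $C\times\mathbb R$, and let $\Omega=\mathbf e^\perp\times\mathbb R$. Then (A1) holds, $0\in S_*$, and every solution has $r=0$. Take $\theta_k=0$ and $u^1=(U(s_0),1)$.

Suppose that $u^k=(R_{k-1}U(s_{k-1}),r_k)$ with $0<r_k\le1$. Then $\nabla f(u^k)=(0,r_k)$, so the trial points are $(z^k,(1-\alpha)r_k)$. They lie within $1+\sigma$ of $u^k$, and (2) forces $\alpha_k\le2^{-k}$. Hence $u^{k+1}=(R_kU(s_k),(1-\alpha_k)r_k)$. By induction, $r_k\ge\prod_{j\ge1}(1-2^{-j})>0$ for all $k$, so no weak cluster point is a solution.

## 5. Conclusions

We analyzed the algorithm of [4] for problems whose constraint set contains an unconstrained minimizer. Under (A1) and either (A2) or (A3), it converges weakly for arbitrary nonnegative inertial parameters up to $\tau+\gamma/\sqrt k$, with any square-summable excess. Smooth convex examples show that neither $\tau$ nor the order $k^{-1/2}$ can be improved.

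Our constants $\gamma$ and $\Gamma$ do not match, so the exact coefficient of $k^{-1/2}$ remains open. The dimension of our finite-dimensional examples also grows as the inertia decreases to $\tau$, and we have not determined the threshold in a fixed dimension.
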